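# The Price of Sampling in Sparse Optimistic Information Directed Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Optimistic Information Directed Sampling (SOIDS) has near-optimal regret for sparse linear bandits in both the data-rich and the data-poor regime. Its implementation replaces the posterior by $M$ samples per round, and the analysis of this version was left open. We determine its regret up to logarithmic factors, in the worst case over action sets and over priors with enough mass near the true parameter. For constant sparsity, a well-conditioned action set and the best constant learning rate, the regret is
$$\min\big\{T,\ \sqrt{dT},\ T^{2/3}+T^{3/4}(d/M)^{1/4}\big\}.$$
The data-rich rate thus holds for every $M$, while the data-poor rate requires about $dT^{1/3}$ samples per round. The exponent $3/4$ comes from an interaction between optimism and sampling. Restarts improve the last term to $T^{2/3}(1+d/M)^{1/3}$, and we prove that no choice of posterior does better.

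## 1 Introduction

In a sparse linear bandit, rewards are linear in an unknown vector with $d$ coordinates, at most $s$ of which are non-zero. Over $T$ rounds, the minimax regret is of order $\sqrt{sdT}$ (Abbasi-Yadkori et al., 2012; Lattimore and Szepesvári, 2020). If the action set supports a well-conditioned design, one can also achieve $(sT)^{2/3}$, which is better when data are scarce (Hao et al., 2020; Jang et al., 2022). Information Directed Sampling (IDS; Russo and Van Roy, 2018) adapts to both regimes in the Bayesian setting (Hao et al., 2021). Schwartz, Flynn and Neu (2025) obtained both rates in the worst case with SOIDS, which runs IDS on an optimistic posterior.

These guarantees require exact posterior expectations, whereas the experiments in both papers use sample averages. Schwartz et al. ask for a theoretical analysis of this approximation, and whether it is the best possible. The difficulty is that the same samples are used to estimate the information in each action and to choose among the actions. The algorithm may therefore pick an action that separates its $M$ samples well but reveals little about the rest of the posterior.

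We quantify this loss, assuming that the samples themselves are exact. We make three contributions.

- We prove a regret bound for sample-average SOIDS for every $M$. The main tool is a log-determinant potential that tracks an ellipsoid containing the samples.
- We prove a lower bound that matches it in all parameters, up to logarithmic factors, for every constant learning rate. With $M=d$ samples, the regret can be $T^{3/4}$ where the exact algorithm has $T^{2/3}$.
- We find the best rate that the sample-average rule can achieve with any posterior. About $d$ samples per round are then necessary and sufficient for the data-poor rate.

## 2 Preliminaries

**Sparse linear bandits.** The action set $\mathcal A\subset[-1,1]^d$ is finite, and the unknown parameter $\theta_0$ lies in
$$\Theta=\{\theta\in\mathbb R^d:\|\theta\|_0\le s,\ \|\theta\|_1\le1\}.$$
In round $t$, the learner draws $A_t$ from a policy $\pi_t$ and observes $Y_t=\langle\theta_0,A_t\rangle+\zeta_t$. The noise is conditionally zero-mean and 1-sub-Gaussian. Let $a^*(\theta)$ be an optimal action for $\theta$, let $r^*(\theta)$ be its reward, and let $\Delta(a,\theta)=r^*(\theta)-\langle\theta,a\rangle\in[0,2]$. The regret is $R_T=\mathbb E\sum_{t\le T}\Delta(A_t,\theta_0)$.

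**The two regimes.** Let $C_{\min}=\max_\mu\sigma_{\min}(\mathbb E_{a\sim\mu}aa^\top)$, where $\mu$ ranges over policies, and let $C$ be a known lower bound on $C_{\min}$. Up to logarithmic factors, exact SOIDS has regret at most
$$\min\{\sqrt{sdT},\ (s^2T^2/C)^{1/3}\}.$$
Schwartz et al. prove this under the *sparse optimal action condition*: almost every model under the prior has an $s$-sparse optimal action. All our hard instances satisfy this condition, and our upper bounds do not need it.

**Priors.** Put $L=\log(20dTM)$. We say that a prior $Q_1$ on $\Theta$ *covers* $\theta_0$ if
$$Q_1(\mathcal B)\ge e^{-sL},\qquad \mathcal B=\{\theta:\|\theta-\theta_0\|_1\le1/T\}.$$
A bound of this kind is what the analysis of exact SOIDS asks of the prior. The subset selection prior used there gives each support of size $s$ probability at least $(2d)^{-s}$, and is uniform on the corresponding $\ell_1$-ball. Shrinking that ball towards $\theta_0$ by the factor $1/(2T)$ shows that this prior covers every $\theta_0\in\Theta$.

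**Notation.** We assume $2\le s\le d/64$ and $0<C\le1/64$ throughout. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. For a distribution $P$ on $\Theta$ with mean $\bar\theta_P$, define the gap and the variance of a policy by
$$\Delta_P(\pi)=\mathbb E_{a\sim\pi}\mathbb E_{\theta\sim P}\,\Delta(a,\theta),\qquad v_P(\pi)=\mathbb E_{a\sim\pi}\operatorname{Var}_{\theta\sim P}\langle\theta,a\rangle.$$
In the lower bounds, $e_0$ is a distinguished coordinate vector of $\mathbb R^d$.

## 3 Sample-average SOIDS

The optimistic posterior of Schwartz et al., with their temperature $1/4$ and a constant learning rate $\lambda\in(0,1/2]$, is
$$\frac{dQ_t}{dQ_1}(\theta)\propto\exp\sum_{u<t}\Big(-\tfrac18\big(Y_u-\langle\theta,A_u\rangle\big)^2+\lambda\Delta(A_u,\theta)\Big).$$
In round $t$, *sample-average SOIDS* draws $\theta_t^{(1)},\dots,\theta_t^{(M)}$ independently from $Q_t$. Writing $P_t$ for their empirical distribution, it plays
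$$\pi_t\in\arg\min_\pi\ \Delta_{P_t}(\pi)^2/v_{P_t}(\pi).\tag{1}$$
Here $0/0=0$, and $x/0=\infty$ for $x>0$. Ties are broken by any rule that depends on the history, the samples and the set of minimizers.

**Lemma 1.** *Let $P$ be the empirical distribution of $\theta^{(1)},\dots,\theta^{(M)}\in\Theta$, and let $\pi$ solve (1) for $P$. Put $\delta=\Delta_P(\pi)$, $v=v_P(\pi)$ and $g=\max_i r^*(\theta^{(i)})-\mathbb E_{a\sim\pi}\langle\bar\theta_P,a\rangle$. Then*
$$\text{(a) }\ \delta^2\le dv,\qquad\text{(b) }\ \delta^3\le64sv/C,\qquad\text{(c) }\ \delta\le g\ \text{ and }\ \delta g\le Mv.$$

Parts (a) and (b) are versions of known information ratio bounds. Part (c) says that a single very optimistic sample forces the ratio to be small. The proof is in Appendix B.1.

Call an action *dominated* if some policy has no larger gap and strictly larger variance under $P$. By (a), the minimum in (1) is finite. Hence a minimizer with positive gap uses no dominated action.

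## 4 Main results

All our rates are values of the function
$$\Psi_T(G)=\min\left\{T,\ \sqrt{sdT},\ \Big(\frac{s^2T^2(1+d/M)}{C}\Big)^{1/3}+\Big(\frac{s^2T^3dG}{CM}\Big)^{1/4}\right\}.$$
The argument $G\ge0$ measures how far a model in the prior can overstate the optimal reward.

### 4.1 A regret bound for every sample size

**Theorem 1.** *Suppose that $C_{\min}\ge C$, that $Q_1$ covers $\theta_0$, and that $r^*(\theta)\le r^*(\theta_0)+G$ for $Q_1$-almost every $\theta$. With $\lambda=\min\{1/2,\ s/\Psi_T(G)\}$, sample-average SOIDS satisfies*
$$R_T\lesssim L^3\,\Psi_T(G).$$

The value $G=2$ is always valid, and
$$\Psi_T(2)\asymp\min\left\{T,\ \sqrt{sdT},\ \Big(\frac{s^2T^2}{C}\Big)^{1/3}+\Big(\frac{s^2T^3d}{CM}\Big)^{1/4}\right\}.$$
So the data-rich rate holds for every $M$, and the data-poor rate holds once $M\ge d(CT/s^2)^{1/3}$.

### 4.2 A matching lower bound

**Theorem 2.** *For all $s,d,T,C,M$ and every $\lambda\in(0,1/2]$, there are an action set with $C_{\min}\ge C$, a parameter $\theta_0$, a prior covering $\theta_0$ and a noise distribution for which sample-average SOIDS satisfies*
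$$R_T\gtrsim\Psi_T(2)/L^3.$$

For example, if $s$ and $C$ are constant and $M=d\ge\sqrt T$, the regret is $T^{3/4}$ up to logarithmic factors. The instance responsible for this exponent has a finite prior and noiseless rewards. We do not claim the same exponent for the subset selection prior.

### 4.3 The best rate for any posterior

A *sampler* is any rule that produces $M$ points of $\Theta$, not all zero, in each round. Their joint law may depend on the history, including past samples and policies. It may also depend on $s,d,T,C,C_{\min},M$ and on the restriction of $r^*$ to $\Theta$, but it has no other access to $\mathcal A$. This includes the optimistic posterior with the subset selection prior and the time-dependent or history-dependent learning rates of Schwartz et al.

**Theorem 3.** *Consider rule (1) applied to the output of a sampler.*

*(a) For every sampler, there are an action set with $C_{\min}\ge C$ and a $\theta_0\in\Theta$ such that, with standard Gaussian noise, $R_T\gtrsim\Psi_T(0)/L^{1/3}$.*

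*(b) There is a sampler with $R_T\lesssim L^6\,\Psi_T(0)$ for every $\theta_0\in\Theta$ and every action set with $C_{\min}\ge C$.*

Thus, even with the best posterior, sampling replaces $C$ by $C\min\{1,M/d\}$. In particular, the regret can be nearly linear whenever $T\le d/M$. The exact algorithm's guarantee depends on $d$ only logarithmically.

## 5 Analysis

This section derives the theorems from lemmas that are proved in the appendices.

### 5.1 Proof of Theorem 1

Write $\Psi=\Psi_T(G)$. Since $R_T\le2T$, we may assume $\Psi<T$. Then either $\Psi^2=sdT$ or $\Psi^3\ge s^2T^2$, and in both cases $\Psi^2\ge s^2T$. It follows that $T>4$, $\lambda=s/\Psi$ and $\lambda^2T\le1$. Lemmas 2–4 assume these facts and the hypotheses of the theorem.

Write $z=\theta-\theta_0$, and let $\delta_t,v_t,g_t$ be the quantities of Lemma 1 in round $t$. Define
$$i_t=\mathbb E_{a\sim\pi_t}\mathbb E_{Q_t}\langle z,a\rangle^2,\qquad I=\mathbb E\sum_t i_t.$$
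The usual analysis of the optimistic posterior applies, with one extra term for the error in the sample mean.

**Lemma 2.**
$$R_T\le\frac{sL+2}{\lambda}-\frac{I}{16\lambda}+2\sqrt{\frac{dTI}{M}}+2\,\mathbb E\sum_t\delta_t.$$

Lemma 1 bounds $\delta_t$ in terms of $v_t$, but $v_t$ can be much larger than $i_t$ when $Q_t$ has heavy tails. The key step is to find ellipsoids that contain these tails and are thin, on average, in the directions played.

**Lemma 3.** *Let $\beta\ge1/T$ and $\Theta_\beta=\{\theta\in\Theta:r^*(\theta)\le r^*(\theta_0)+\beta\}$. There are positive definite matrices $N_{t,\beta}$, determined by the history before round $t$, such that*
$$\mathbb E_{Q_t}\big[\mathbf 1_{\Theta_\beta}\exp(z^\top N_{t,\beta}^{-1}z)\big]\le e,\qquad \mathbb E\sum_tA_t^\top N_{t,\beta}A_t\lesssim d\,(sL+\lambda\beta T).$$

Matrix concentration turns this into a bound on the sample variance.

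**Lemma 4.** *Let $b_t=\max_i(r^*(\theta_t^{(i)})-r^*(\theta_0))_+$. There are random variables $w_t\ge0$ with $\mathbb E\sum_tw_t\lesssim dL^3$ such that, for each $t$, with probability at least $1-1/T$,*
$$v_t\le2i_t+(sL+\lambda Tb_t)\,w_t/M.\tag{2}$$

Rounds in which (2) fails contribute at most 2 to $\mathbb E\sum_t\delta_t$.

**The data-poor case.** Suppose that $\Psi$ equals the third term of its minimum. By Lemma 1(b), Hölder's inequality and $b_t\le G$,
$$\mathbb E\sum_t\delta_t\lesssim1+\Big(\frac{sT^2}{C}\Big)^{1/3}\Big(I+\frac{dL^3}{M}(sL+\lambda TG)\Big)^{1/3}.$$
Insert this into Lemma 2 and maximize over $I\ge0$:
$$R_T\lesssim\frac{sL}{\lambda}+\frac{\lambda dT}{M}+T\sqrt{\frac{\lambda s}{C}}+L^{4/3}\Big(\frac{sT^2d\,(s+\lambda TG)}{CM}\Big)^{1/3}.$$
We have $\Psi^3\ge s^2T^2(1+d/M)/C$, $\Psi^4\ge s^2T^3dG/(CM)$ and $\Psi<T$. With $\lambda=s/\Psi$, each term is therefore $O(L^{4/3}\Psi)$.

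**The data-rich case.** Suppose that $\Psi=\sqrt{sdT}$. Let $o_t=\mathbb E_{a\sim\pi_t}|\langle\bar\theta_{P_t}-\theta_0,a\rangle|$, so that $b_t\le g_t+o_t$. We claim that (2) implies
$$\delta_t\le2\sqrt{d\,i_t}+o_t+\sqrt{2sLw_t}+4\lambda Tw_t.$$
This is immediate if $\delta_t\le o_t$, and it follows from Lemma 1(a) if $v_t\le4i_t$. Otherwise $b_t\le2g_t$, and Lemma 1(c) gives
$$\delta_t\le\frac{Mv_t}{g_t}\le\frac{2sLw_t}{\delta_t}+4\lambda Tw_t,$$
which proves the claim.

Given the past, the second moment matrix of $\bar\theta_{P_t}-\theta_0$ is at most $\mathbb E_{Q_t}zz^\top$. Lemma 9 (Appendix E) then gives $\mathbb Eo_t\le\sqrt{d\,\mathbb Ei_t}$. Hence
$$\mathbb E\sum_t\delta_t\lesssim\sqrt{dTI}+L^2\sqrt{sdT}+\lambda dTL^3.$$
Lemma 2, maximized over $I$, yields $R_T\lesssim L^3\sqrt{sdT}$. ∎

### 5.2 Proof of Theorem 2

We first describe the idea for constant $s$ and $C$. Most of the posterior lies on models that differ by $\varepsilon$ and have different optimal actions. A dense action would tell them apart. The remaining mass, about $\varepsilon^2$, lies on roughly $d$ *decoys*, which are far from $\theta_0$ and promise a higher reward.

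The decoys account for most of the sample variance. So the algorithm explores, with probability about $\varepsilon$, by playing an action aimed at just the $\varepsilon^2M$ decoys that it sampled. Each decoy is thus tested at rate $\varepsilon^3M/d$, while optimism restores its weight at rate $\lambda$. If these rates balance, the decoys never disappear and the dense action is never played.

**Lemma 5.** *There is an absolute constant $K\ge2$ with the following property. Suppose that*
$$\max\Big\{\frac{s}{Cd},\frac{KL^3}{M}\Big\}\le\varepsilon\le\min\Big\{\frac dM,\frac1{KL^2}\Big\},\qquad KL^2\,\frac{\varepsilon}{d}\Big(1+\frac{C\varepsilon^2M}{s}\Big)\le\lambda\le\frac12.$$
*Then some instance with $C_{\min}\ge C$ and a covering prior has $R_T\ge\varepsilon T/4$.*

A smaller learning rate does not avoid the loss.

**Lemma 6.** *For every $\lambda\in(0,1/2]$, some instance with $C_{\min}\ge C$ and a covering prior has $R_T\gtrsim\min\{T,s/\lambda\}$.*

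To combine the lemmas, set
$$\varepsilon=\frac1{KL^2}\min\Big\{1,\ \sqrt{\frac{sd}{T}},\ \Big(\frac{s^2d}{CMT}\Big)^{1/4}\Big\}.$$
Then $\Psi_T(2)\lesssim\Psi_T(0)+L^2\varepsilon T$. If $\varepsilon T\le\Psi_T(0)$, the result follows from Theorem 3(a), applied with the subset selection prior.

Otherwise, $\Psi_T(0)$ equals its third term and $\varepsilon^3\ge s^2(1+d/M)/(CT)$. Compare this with the bounds $\varepsilon^2\le sd/(K^2L^4T)$ and $\varepsilon^4\le s^2d/(K^4L^8CMT)$. We obtain
$$K^2L^4\,\frac sC\Big(\frac1d+\frac1M\Big)\le\varepsilon\le\frac dM.$$
The same two bounds show that the lower threshold on $\lambda$ in Lemma 5 is at most $s/(\varepsilon T)$. Use Lemma 5 if $\lambda\ge s/(\varepsilon T)$, and Lemma 6 otherwise. In both cases $R_T\gtrsim\varepsilon T\gtrsim\Psi_T(2)/L^2$. ∎

### 5.3 Proof of Theorem 3

For part (a), we add to the action set short vectors that imitate the dense actions on the samples. Let $q=\min\{d,4M+2L\}$, $\kappa=\sqrt{2C}\le1/4$ and
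$$\mathcal K=\{x:\langle x,e_0\rangle=0,\ \|x\|_\infty\le1,\ \|x\|_2^2\le q\}.$$

**Lemma 7.** *Fix $M$ vectors in $\mathbb R^d$, and let $\sigma$ be uniform on $\{0\}\times\{\pm1\}^{d-1}$. With probability at least $1-e^{-L}$, some $x\in2\mathcal K$ has the same inner product as $\sigma$ with each of the $M$ vectors.*

The action set is $\mathcal A=\mathcal S\cup\mathcal P\cup\mathcal D$, where:

- $\mathcal S$ consists of the $s$-sparse vectors in $\{-1,0,1\}^d$.
- $\mathcal P$ is a finite subset of $4\kappa\mathcal K$, invariant under coordinate sign changes, whose convex hull contains $3\kappa\mathcal K$.
- $\mathcal D$ comes from $d-1$ columns of a Hadamard matrix of order at most $2d$. Multiply the columns by independent uniform signs and by $\kappa$, and take the rows, with $e_0$-coordinate zero.

An equal mixture of $e_0$ and the uniform distribution on $\mathcal D$ shows that $C_{\min}\ge C$. By symmetry, $C_{\min}$ does not depend on the random signs. Put $\mathcal A_0=\mathcal S\cup\mathcal P$. On $\Theta$ we have $r^*(\theta)=\|\theta\|_1$ for both $\mathcal A$ and $\mathcal A_0$, and this value is attained in $\mathcal S$.

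**Lemma 8.** *For every algorithm on $\mathcal A_0$, with standard Gaussian noise, some $\theta_0\in\Theta$ has*
$$R_T\gtrsim\min\Big\{T,\ \sqrt{sdT},\ \Big(\frac{s^2T^2d}{Cq}\Big)^{1/3}\Big\}.$$

Suppose that $h\in\mathcal D$ agrees on the samples with some $x\in2\kappa\mathcal K$. We show that no minimizer of (1) uses $h$. The set $\operatorname{conv}\mathcal A_0$ contains $3x/2$ and the unit $\ell_1$-ball, so $x$ lies in its interior. Since some sample is non-zero, $h$ has positive gap.

If all samples coincide, every policy using $h$ has infinite ratio. Otherwise, choose $u$ with $v_P(u)>0$ and $x\pm u\in\operatorname{conv}\mathcal A_0$. Average two policies on $\mathcal A_0$ with means $x+u$ and $x-u$. The result has the same gap as $h$, and by convexity its variance is at least $v_P(h)+v_P(u)$. Thus $h$ is dominated.

Now run the algorithm on $\mathcal A_0$, giving the sampler the inputs it would receive on $\mathcal A$, and take $\theta_0$ from Lemma 8. This run is independent of the random signs. Given the run, Lemma 7 shows that every $h\in\mathcal D$ can be imitated in every round with probability at least $1-2dTe^{-L}\ge9/10$.

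On that event, the sets of minimizers over $\mathcal A$ and $\mathcal A_0$ agree in every round. The two runs then coincide when coupled with the same randomness. So, for some choice of signs, the regret on $\mathcal A$ is at least $9/10$ of that on $\mathcal A_0$. Since $d/q\gtrsim(1+d/M)/L$, part (a) follows.

For part (b), we restart the algorithm and use its past rewards to discard models that promise too much. Appendix D.3 gives the proof. ∎

## 6 Conclusion

Sample averaging preserves the data-rich guarantee of SOIDS. Its data-poor guarantee needs at least about $d$ samples per round with any posterior, and optimism can raise this to $d(CT/s^2)^{1/3}$.

Some questions remain. For the subset selection prior without restarts, we only place the worst-case regret between $\Psi_T(0)$ and $\Psi_T(2)$, up to logarithmic factors. Our hard action sets are exponentially large, and fewer samples may suffice for small ones. We have also not treated the error of approximate posterior sampling.

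## A Related work

Sample-based IDS goes back to Russo and Van Roy (2018). Hao et al. (2021) and Schwartz et al. (2025) use it for sparse linear bandits, but analyze the exact algorithms. Elahi et al. (2026) control the Monte Carlo error of IDS in causal bandits through confidence intervals for each action. Our analysis also covers sample sizes too small for the estimates to be accurate. Janz et al. (2026) study the different question of how large an ensemble must be to match linear Thompson sampling.

Optimistic posteriors are due to Zhang (2022), and Neu et al. (2024) combined them with IDS. Lemma 2 follows their argument and that of Schwartz et al. Lemma 6 is in the spirit of Zhang's example of insufficient exploration. The first-order condition in Lemma 1 comes from Lattimore and György (2021), and Lemma 9 is a form of the decoupling bound of Russo and Van Roy (2016). The potential in Lemma 3 is an exponential-moment analogue of the programs behind optimal designs (Kiefer and Wolfowitz, 1960) and Lewis weights (Lewis, 1978).

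The use of cheap sparse actions alongside costly dense ones is due to Hao et al. (2020). Jang et al. (2022) sharpened the resulting minimax bound, which corresponds to Theorem 3(a) for $M\ge d$. Lemma 8 combines the multi-task argument of Lattimore and Szepesvári (2020, Chapter 24) with a bound on total measurement energy, as in Arias-Castro et al. (2013). Lemma 7 uses the decomposition of Rademacher sums studied by Montgomery-Smith (1990).

## B Proofs for the upper bound

### B.1 Proof of Lemma 1

We have $g\ge\delta$ because a maximum is at least an average. The other claims are trivial if $\delta=0$, so assume $\delta>0$.

Let $\theta,\theta'$ be independent draws from $P$. The Thompson sampling policy, which plays $a^*(\theta')$, has gap
$$\mathbb E\langle\theta-\bar\theta_P,a^*(\theta)\rangle=\mathbb E\langle\theta-\theta',a^*(\theta)\rangle.$$
By Lemma 9, its ratio is at most $d$. This proves (a) and shows that $v>0$. Moving $\pi$ towards an action $a$ cannot decrease the ratio, so differentiation gives
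$$v_P(a)\le\frac v\delta\big(2\Delta_P(a)-\delta\big)\qquad\text{for all }a\in\mathcal A.\tag{3}$$

Let $\Sigma$ be the covariance of $P$. By (3), $\delta\le2\min_a\Delta_P(a)$. Since $\theta-\theta'$ is $2s$-sparse,
$$\delta\le2\,\mathbb E\|\theta-\theta'\|_1\le4\sqrt{s\operatorname{tr}\Sigma}.$$
Averaging (3) over the policy that attains $C_{\min}$ gives $C\operatorname{tr}\Sigma\le4v/\delta$. Together these prove (b).

For (c), let $i$ maximize $r^*(\theta^{(i)})$, and put $a=a^*(\theta^{(i)})$ and $x=\langle\theta^{(i)}-\bar\theta_P,a\rangle$. Then $v_P(a)\ge x^2/M$ and $\Delta_P(a)=\delta+x-g$. By (3),
$$g\le2g-\delta\le2x-\frac{\delta x^2}{Mv}\le\frac{Mv}{\delta}.\qquad∎$$

### B.2 Proof of Lemma 2

Write $x=\langle z,A_t\rangle\in[-2,2]$. The update is $Q_{t+1}\propto f_tQ_t$, where
$$f_t(\theta)=\exp\Big(\frac{x\zeta_t}4-\frac{x^2}8+\lambda\big(\Delta(A_t,\theta)-\Delta(A_t,\theta_0)\big)\Big).$$
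Let $Q_t'$ be $Q_t$ conditioned on any fixed set containing $\mathcal B\cap\Theta$. Telescoping and Jensen's inequality give
$$\mathbb E\sum_t\log\mathbb E_{Q_t'}f_t\ \ge\ \log Q_1(\mathcal B)+\mathbb E\,\mathbb E_{Q_1(\cdot\mid\mathcal B)}\sum_t\log f_t\ \ge\ -sL-2.\tag{4}$$
The last step uses that the noise has mean zero and that, on $\mathcal B$, we have $|x|\le1/T$ and the gaps differ by at most $2/T$.

Let $\mathbb E_\zeta$ denote expectation over $\zeta_t$ given everything before it. Sub-Gaussianity gives
$$\mathbb E_\zeta f_t\le\exp\Big(-\frac{3x^2}{32}+\lambda\big(\Delta(A_t,\theta)-\Delta(A_t,\theta_0)\big)\Big).\tag{5}$$
The right side is at most $e^{-\lambda\Delta(A_t,\theta_0)}\big(1-x^2/16+2\lambda\Delta(A_t,\theta)\big)$. Jensen's inequality and (4) with $Q_t'=Q_t$ now yield
$$\lambda R_T+I/16\le sL+2+2\lambda\,\mathbb E\sum_t\Delta_{Q_t}(\pi_t).$$
Finally, the sample mean has conditional covariance at most $\mathbb E_{Q_t}zz^\top/M$. By Lemma 9,
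$$\mathbb E[\Delta_{Q_t}(\pi_t)-\delta_t]=\mathbb E\langle\bar\theta_{P_t}-\bar\theta_{Q_t},A_t\rangle\le\sqrt{d\,\mathbb Ei_t/M}.$$
Sum over $t$ and apply the Cauchy–Schwarz inequality. ∎

### B.3 Proof of Lemma 3

Let $Q_t'=Q_t(\cdot\mid\Theta_\beta)$. Since $r^*$ is 1-Lipschitz for the $\ell_1$-norm, (4) applies. For positive definite $B$, define
$$F_t(B)=-\log\det B+\frac{\operatorname{tr}B}{T}+d\log\mathbb E_{Q_t'}e^{z^\top Bz}.$$
This function is strictly convex, and it diverges at infinity and at the boundary of the cone. Let $B_t$ be its minimizer and $\Phi_t$ its minimum. Dropping the last term gives $\Phi_t\ge-d\log T$. Evaluating at the identity gives $\Phi_t\le5d$.

Let $\nu_t\propto e^{z^\top B_tz}Q_t'$ be the tilted probability measure. The first-order condition is
$$N_{t,\beta}:=B_t^{-1}=\mathrm{Id}/T+d\,\mathbb E_{\nu_t}zz^\top.\tag{6}$$
Multiplying by $B_t$ and taking the trace shows that $\mathbb E_{\nu_t}z^\top B_tz\le1$. Therefore
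$$\big(\mathbb E_{Q_t'}e^{z^\top B_tz}\big)^{-1}=\mathbb E_{\nu_t}e^{-z^\top B_tz}\ge e^{-1},$$
which proves the first claim.

For the second claim, we compare consecutive minima:
$$\Phi_{t+1}\le F_{t+1}(B_t)=\Phi_t+d\log\mathbb E_{\nu_t}f_t-d\log\mathbb E_{Q_t'}f_t.$$
Summing over $t$ and using (4) gives
$$-\mathbb E\sum_t\log\mathbb E_{\nu_t}f_t\le sL+7+\log T.\tag{7}$$
On $\Theta_\beta$ we have $\Delta(A_t,\theta)-\Delta(A_t,\theta_0)\le\beta-x$. Also $-\lambda x\le x^2/32+8\lambda^2$. Hence (5) implies $\mathbb E_\zeta f_t\le e^{\lambda\beta+8\lambda^2}(1-x^2/32)$, and so
$$\mathbb E_\zeta\log\mathbb E_{\nu_t}f_t\le\lambda\beta+8\lambda^2-\tfrac1{32}\mathbb E_{\nu_t}\langle z,A_t\rangle^2.$$
With (7) and $\lambda^2T\le1$, this gives $\mathbb E\sum_t\mathbb E_{\nu_t}\langle z,A_t\rangle^2\lesssim sL+\lambda\beta T$. The claim follows from (6) and $\|A_t\|_2^2\le d$. ∎

### B.4 Proof of Lemma 4

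Consider the at most $2L$ levels $\beta=2^k/T$ with $0\le k\le\lceil\log_2(2T)\rceil$. Condition on the past, fix a level, and write $N=N_{t,\beta}$ and $z_i=\theta_t^{(i)}-\theta_0$.

By Lemma 3, except with probability $Me^{1-3L}$, every sample in $\Theta_\beta$ satisfies $z_i^\top N^{-1}z_i\le3L$. Apply Lemma 10 to the matrices
$$\frac{N^{-1/2}z_iz_i^\top N^{-1/2}}{3L}\,\mathbf 1\big\{\theta_t^{(i)}\in\Theta_\beta,\ z_i^\top N^{-1}z_i\le3L\big\}.$$
Except with a further probability $de^{-3L}$, we get
$$\sum_{i:\,\theta_t^{(i)}\in\Theta_\beta}z_iz_i^\top\preceq2M\,\mathbb E_{Q_t}zz^\top+9L^2N.$$
With probability at least $1-1/T$, this holds at all levels. The smallest level containing all the samples is at most $1/T+2b_t$. At that level, $sL+\lambda\beta T\le2(sL+\lambda Tb_t)$. Since a variance is at most a second moment, (2) holds with
$$w_t=18L^2\sum_\beta\frac{\mathbb E_{a\sim\pi_t}\,a^\top N_{t,\beta}\,a}{sL+\lambda\beta T}.$$
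Lemma 3 gives $\mathbb E\sum_tw_t\lesssim dL^3$. ∎

## C Lower bounds for the optimistic posterior

### C.1 Proof of Lemma 5

**Parameters.** Let $c_0=2^{12}$ and $K=8c_0^3$. Let $m$ be the largest power of 4 with $m\le s-1$, and let $n=m\lfloor(d-1)/(2m)\rfloor$. Then $m\ge s/4$ and $d/4\le n<d/2$. Set
$$p=c_0\Big(\frac LM+\frac{C\varepsilon^2}{s}\Big),\quad x_0=\frac pn,\quad y=c_0^2L^2x_0,\quad\rho=c_0L\varepsilon Mx_0,\quad\xi=\frac14+\frac\varepsilon2+\frac\rho\lambda.$$
The hypotheses give
$$ny\le\frac\varepsilon4,\qquad My\le1,\qquad\rho\le\min\Big\{\frac\lambda4,\frac\varepsilon{c_0}\Big\},\qquad\frac\varepsilon n\le\frac{4p}{c_0},\qquad\frac14\le\xi\le\frac34.\tag{8}$$

**The instance.** Besides $e_0$, reserve $n$ signal coordinates, in groups of $m$, and $n$ decoy coordinates with basis vectors $e_1',\dots,e_n'$.

Let $H$ be the $m\times m$ tensor power of the $4\times4$ Sylvester matrix. Let $H'$ be the same power of $\mathbf 1\mathbf 1^\top-2\,\mathrm{Id}_4$. Both have orthogonal rows of signs. Every row of $H$ has inner product $\pm\sqrt m$ with every row of $H'$, as one checks for $m=4$ and then tensorizes. Placing each row of $H$ on each signal group gives orthogonal $m$-sparse vectors $u_1,\dots,u_n$.

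The prior is supported on the *signal models* and the *decoys*
$$\theta_i=\tfrac14e_0+\tfrac\varepsilon mu_i,\qquad\phi_j=\tfrac14e_0+\xi e_j',\qquad1\le i,j\le n.$$
Its weights are proportional to $1/n$ for each $\theta_i$ and to $x_0$ for each $\phi_j$. The true parameter is $\theta_1$, which is covered, and the noise is zero. The actions are:

- the safe action $e_0$;
- $a_i=(1-2\varepsilon)e_0+u_i$ for each $i$;
- $b_U=\alpha_{|U|}\sum_{j\in U}e_j'$ for each non-empty $U\subset[n]$, where $\alpha_k=1-(k-1)/(Mn)$;
- the dense actions, which have $e_0$-coordinate $-1$, equal $\pm\sqrt C$ times a row of $H'$ on each signal group, and equal $\pm\sqrt C$ on every other coordinate.

The uniform distribution on the dense actions shows that $C_{\min}\ge C$. The unique optimal action for $\theta_i$ is $a_i$, with reward $1/4+\varepsilon/2$. For $\phi_j$ it is $b_{\{j\}}$, with reward $\xi$.

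**One round.** Let $\hat p$ be the fraction of samples that are decoys, and let $D$ be the set of their indices. Let $q_i$ be the fraction of samples equal to $\theta_i$. Suppose that
$$p/8\le\hat p\le\varepsilon,\qquad q_i\le2/n+L/M\quad\text{for all }i.\tag{9}$$
We claim that the algorithm plays $b_D$ with some probability $\gamma\in[2\varepsilon,6\varepsilon]$, and $e_0$ otherwise.

Both types of model are sampled, so every action has positive gap. It suffices to compare empirical mean rewards and variances. The action $b_D$ has positive mean and variance $V\ge\xi^2\hat p/2\ge p/256$.

- If a fraction $\hat q$ of the samples are decoys in $U$, then $b_U$ has mean $\alpha_{|U|}\xi\hat q$ and variance $\alpha_{|U|}^2\xi^2\hat q(1-\hat q)$. If $U\supsetneq D$, both are smaller than for $b_D$. If $U\not\supset D$, then $\hat q\le\hat p-1/M$. Since $\hat p\le1/4$, both $\hat q$ and $\hat q(1-\hat q)$ are then at most $1-2/M$ times their values at $\hat p$, while $\alpha_{|D|}^2>1-2/M$. So $b_D$ dominates every other $b_U$.
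- A dense action has negative mean. Its variance is at most $C\varepsilon^2/m+C\xi^2\hat p\le4p/c_0+V/32<V$. So $b_D$ dominates it.
- Since $q_i\le1/4$, the action $a_i$ has mean at most $(1-\varepsilon)/4$. By (8), its variance is at most $\varepsilon^2q_i\le9\varepsilon p/c_0<\varepsilon V$. It is dominated by playing $b_D$ with probability $\varepsilon$ and $e_0$ otherwise.

Only $e_0$ and $b_D$ remain. The action $e_0$ has variance zero and gap $\Delta_0=\varepsilon/2+\hat p\rho/\lambda\in[\varepsilon/2,3\varepsilon/4]$. The gap of $b_D$ exceeds $\Delta_0$ by some $\Delta_1\in[1/8,1/4]$. Minimizing $(\Delta_0+\gamma\Delta_1)^2/\gamma$ gives $\gamma=\Delta_0/\Delta_1$, which proves the claim.

**The decoy weights.** While only $e_0$ and actions $b_U$ have been played, all signal models have equal posterior mass. Let $x_j(t)$ be $Q_t(\phi_j)$ divided by their total mass, so that $x_j(1)=x_0$. Say that $j$ is *tested* when $b_U$ is played with $j\in U$.

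Each round adds $\rho$ to $\log x_j$. A test also subtracts
$$\lambda\alpha_{|U|}\xi+(\alpha_{|U|}\xi)^2/8\in[2^{-9},1/2].$$

Call the weights *regular* if all $x_j\le y$ and at least $n/2$ of them are at least $x_0$. Call the samples *typical* if (9) holds and at most $5pM$ of them are decoys with $x_j\le2x_0$. Let $\tau$ be the first round with irregular weights or atypical samples. Every round before $\tau$ has regret at least $\varepsilon/2$. It remains to show that $\mathbb P(\tau\le T)\le1/2$, and we treat the three possible failures in turn.

*Atypical samples.* Under regular weights, the total decoy mass lies in $[p/4,\varepsilon/4]$. Each signal model has mass at most $1/n$, and the decoys with $x_j\le2x_0$ have total mass at most $2p$. Also $pM\ge c_0L$. By the Chernoff bounds in Appendix E, the samples are atypical with probability at most $(n+3)e^{-L}$. The total over $T$ rounds is at most $1/20$.

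*A weight becomes too large.* Suppose that $\tau=t$ and $x_j(t)>y$. Put $\ell=\lfloor2^{-9}/\rho\rfloor\ge2^{-10}/\rho$. Since $y\ge2x_0$, we have $t>\ell$. Throughout the $\ell$ rounds before $t$, we have $x_j\ge y/2$. Moreover, $j$ is not tested in these rounds, since a test would give $x_j(t)\le ye^{\rho\ell-2^{-9}}\le y$.

In a regular round with $x_j\ge y/2$, decoy $j$ is sampled with probability at least $1-e^{-My/4}\ge My/8$. The conditional probability that the samples are typical and $j$ is not tested is therefore at most $1-\varepsilon My/4$. So the event has probability at most
$$\exp(-\varepsilon My\ell/4)\le\exp(-2^{-12}c_0L)=e^{-L}.$$
The total over $j$ and $t$ is at most $1/20$.

*Too many weights become small.* Fix $t$, and put $\omega_u=\min\{1,1/(\rho(t-u))\}$ for $u<t$. Suppose that $\tau=t$ and $x_j(t)<x_0$. Let $u_j$ be the last round before $t$ with $x_j(u_j)\ge x_0$.

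In rounds $u_j,\dots,t-1$, decoy $j$ is tested at least $\max\{1,\rho(t-u_j)\}$ times, and $x_j\le2x_0$ at each of these tests. Since $\omega_u$ is non-decreasing in $u$, the values of $\omega_u$ at these tests sum to at least 1. A round before $\tau$ contains at most $5pM$ such tests, so
$$\#\{j:x_j(t)<x_0\}\le5pM\sum_{u<t}\omega_u\mathbf 1\{u<\tau,\ A_u\ne e_0\}.$$
The conditional means of the summands add up to at most $6\varepsilon L/\rho$. Except with probability $e^{-L}$, the sum is therefore at most $13\varepsilon L/\rho$. The count is then at most $65n/c_0<n/2$. The total failure probability over $t$ is at most $1/20$.

Hence $\mathbb P(\tau\le T)\le3/20$, and $R_T\ge\varepsilon T/4$. ∎

### C.2 Proof of Lemma 6

Take $\mathcal A=\{e_0,e_1\}\cup\big(\{-1\}\times\{\pm\sqrt C\}^{d-1}\big)$, so that $C_{\min}\ge C$. Give mass $e^{-sL}$ to $\theta_0=\frac14e_0+\frac34e_1$ and the remaining mass to $\theta'=\frac14e_0$.

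If all samples equal $\theta'$, the algorithm plays $e_0$. This action has regret $1/2$ and does not distinguish the two models. While only $e_0$ has been played and $t\le s/\lambda$,
$$Q_t(\theta_0)\le2e^{-sL+\lambda t/2}\le2e^{-L}.$$
With probability at least $1-2MTe^{-L}\ge9/10$, the algorithm therefore plays $e_0$ in all of the first $\min\{T,\lfloor s/\lambda\rfloor\}$ rounds. ∎

## D Proofs for general samplers

### D.1 Proof of Lemma 7

If $q=d$, take $x=\sigma$. Otherwise, work in $e_0^\perp$, and let $W$ be the span of the projections of the given vectors. The support function of $\mathcal K$ is the norm
$$\|w\|=\min_{w=w'+w''}\ \|w'\|_1+\sqrt q\,\|w''\|_2.$$
For a fixed $w$, Hoeffding's inequality applied to the optimal $w''$ gives $\mathbb P(\langle w,\sigma\rangle>\|w\|)\le e^{-q/2}$.

The unit sphere of $(W,\|\cdot\|)$ has a $1/2$-net of size at most $5^M$. Except with probability $5^Me^{-q/2}\le e^{-L}$, we thus have $\langle w,\sigma\rangle\le2\|w\|$ on all of $W$. By the Hahn–Banach theorem, this functional extends to $e_0^\perp$ with the same bound. The extension is represented by a vector in $2\mathcal K$. ∎

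### D.2 Proof of Lemma 8

Let $k=s-1$. Among the coordinates other than $e_0$, choose $k$ disjoint blocks of size $n=\lfloor(d-1)/k\rfloor$, so that $kn\ge d/2$. Every action in $\mathcal P$ has squared norm at most $r^2=32Cq$. Set
$$\varepsilon=\frac14\min\Big\{\frac1k,\ \sqrt{\frac d{sT}},\ \Big(\frac d{r^2kT}\Big)^{1/3}\Big\}.$$
Independently for each block $b$, let $j_b=0$ with probability $1/2$, and otherwise let $j_b$ be uniform on $[n]$. Take
$$\theta_0=\tfrac12e_0+\varepsilon\sum_{b:\,j_b\ne0}e_{b,j_b}.$$
Let $\bar R$ be the regret averaged over this choice. It suffices to show that $\bar R>\varepsilon kT/8$, so suppose otherwise.

Let $N_{b,i}$ count the rounds in which $A_t\in\mathcal S$ and its coordinate $(b,i)$ is non-zero. Actions outside $\mathcal S$ have gap at least $1/2\ge\varepsilon k$. Hence
$$\sum_t\Delta(A_t,\theta_0)\ge\varepsilon\sum_{b:\,j_b\ne0}(T-N_{b,j_b}),\qquad\mathbb E\sum_t\|A_t\|_2^2\le sT+2r^2\bar R.$$

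Let $\mathbb P_{b,i}$ be the law of the interaction given $j_b=i$. The chain rule and convexity give
$$\mathrm{KL}(\mathbb P_{b,0}\|\mathbb P_{b,i})\le\frac{\varepsilon^2}2\,\mathbb E_{b,0}\sum_t\langle A_t,e_{b,i}\rangle^2.$$
For non-negative variables, $\mathbb E_{b,0}\le2\,\mathbb E$. The average of these divergences over the $kn$ pairs $(b,i)$ is thus at most $(2\varepsilon^2/d)(sT+2r^2\bar R)\le1/4$. Similarly, the average of $\mathbb E_{b,0}N_{b,i}$ is at most $4sT/d\le T/16$.

By Pinsker's and Jensen's inequalities, the average of $\mathbb E_{b,i}N_{b,i}$ is at most $T/16+T/\sqrt8\le T/2$. Therefore $\bar R\ge\varepsilon kT/4$, a contradiction. ∎

### D.3 Proof of Theorem 3(b)

Theorem 1 holds for every horizon $n\le T$ with the same $L$, since its proof needs only $L\ge\log(20dnM)$. Write $\psi_n=\Psi_n(0)$, which is non-decreasing and at least $\sqrt n$. Put $G_n=J\psi_n/n$, where $J=cL^4$ and $c$ is a sufficiently large absolute constant. Substitution gives $\Psi_n(G_n)\le2J^{1/4}\psi_n$.

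The sampler works in stages $n=1,2,4,\dots$ until round $T$. Stage $n$ consists of $\lceil2L\rceil$ fresh runs of length $n$, each tuned as in Theorem 1 for $G_n$. Their prior is the subset selection prior conditioned on $\{r^*(\theta)\le U_n\}$, with no conditioning if that set is null. We set $U_1=2$ and
$$U_{2n}=\bar Y_n+G_n/4,$$
where $\bar Y_n$ is the largest average reward of a run in stage $n$.

Call stage $n$ *valid* if $r^*(\theta_0)+1/T\le U_n\le r^*(\theta_0)+G_n$. The first stage is valid. In a valid stage, the prior covers $\theta_0$, so each run has conditional expected regret $O(J^{1/4}L^3\psi_n)$.

By Markov's inequality, some run has at most twice this regret, except with probability $2^{-2L}\le e^{-L}$. Except with a further probability $e^{-L}$, the average noise in every run is at most $2\sqrt{L/n}$ in absolute value. Outside these events,
$$|\bar Y_n-r^*(\theta_0)|+1/T\le O(J^{1/4}L^3)\,\psi_n/n\le G_n/4,$$
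by the choice of $c$. Since $G_{2n}\ge G_n/2$, the next stage is then valid.

There are $O(L^2)$ runs, and each run in a valid stage has expected regret $O(L^4\psi_T)$. Invalid stages occur with probability $O(Le^{-L})$ and contribute $O(L)$ to the regret. The total is $O(L^6\psi_T)$. ∎

## E Technical results

**Lemma 9.** *Let $X$ and $A$ be bounded, possibly dependent random vectors in $\mathbb R^d$, with $\mathbb EXX^\top\preceq\Sigma$. Then $\mathbb E|\langle X,A\rangle|\le\sqrt{d\,\mathbb EA^\top\Sigma A}$.*

*Proof.* By continuity, we may take $\Sigma$ invertible. Apply the Cauchy–Schwarz inequality to $\langle\Sigma^{-1/2}X,\Sigma^{1/2}A\rangle$, and use $\mathbb EX^\top\Sigma^{-1}X\le d$. ∎

**Lemma 10.** *Let $Z_1,\dots,Z_M$ be independent symmetric $d\times d$ matrices with $0\preceq Z_i\preceq\mathrm{Id}$. With probability at least $1-de^{-x}$, we have $\sum_iZ_i\preceq2\sum_i\mathbb EZ_i+x\,\mathrm{Id}$.*

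*Proof.* Tropp (2012, Corollary 3.3) shows that $\mathbb E\operatorname{tr}\exp(H+Z)\le\operatorname{tr}\exp(H+\log\mathbb Ee^Z)$ for fixed symmetric $H$ and random symmetric $Z$. Here $\log\mathbb Ee^{Z_i}\preceq\mathbb Ee^{Z_i}-\mathrm{Id}\preceq2\,\mathbb EZ_i$. Applying Tropp's inequality $M$ times gives $\mathbb E\operatorname{tr}\exp\sum_i(Z_i-2\,\mathbb EZ_i)\le d$. Markov's inequality finishes the proof. ∎

We also use two standard Chernoff bounds. If adapted $[0,1]$-valued variables have conditional means summing to at most $\mu$, their sum exceeds $2\mu+x$ with probability at most $e^{-x}$. A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
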